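# Perron Vectors from Noisy Products: Momentum Is Nearly Optimal for Symmetric Tensors but Not for Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy power method computes a dominant eigenvector from inexact matrix-vector products, and momentum lowers its cost from the inverse spectral gap to the inverse square root of the gap (Xu and Li, 2022). We ask whether the square root is the true cost. We answer this for the leading eigenvector of symmetric nonnegative data in dimension $n$. An adversary may change every entry of every product by a factor $1\pm\delta$, and the goal is a Rayleigh quotient within a factor $1-\epsilon$ of the optimum.

The answer changes between order two and order three. For tensors of any order, and more generally for twice continuously differentiable homogeneous functions with an order-preserving gradient, a deterministic momentum method uses $\tilde O(\epsilon^{-1/2})$ products when $\delta\le c\epsilon/\log(n/\epsilon)$. For each fixed order $d\ge3$ and small $\epsilon$, every randomized algorithm needs $\Omega(\epsilon^{-1/2}\log n)$ products once $n$ exceeds a polynomial in $1/(\epsilon\delta)$. For matrices, $\operatorname{polylog}(n/\epsilon)$ products and $\tilde O(n)$ further operations suffice when $\delta\le c\epsilon$. This noise level is independent of $n$ and optimal up to a constant.

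**Keywords:** Noisy power method, momentum acceleration, nonnegative tensors, query complexity

## 1. Introduction

Dominant eigenvectors are usually computed from matrix-vector products, and these products are often rounded, compressed or estimated. Hardt and Price (2014) showed that the power method survives such noise and converges in $\tilde O(1/\mathrm{gap})$ steps, where $\mathrm{gap}$ is the relative spectral gap. Balcan et al. (2016) enlarged the relevant gap by oversampling. Xu and Li (2022) added momentum and obtained $\tilde O(1/\sqrt{\mathrm{gap}})$ steps, and Aguié et al. (2026) proved this rate under the original noise conditions of Hardt and Price. For general symmetric matrices of large dimension, even exact products cannot beat the square root (Simchowitz et al., 2018).

Much of the data in applications, such as graphs, kernels and counts, is entrywise nonnegative. A product $F(\mathbf x)=\mathbf A\mathbf x$ with $\mathbf x\ge\mathbf 0$ then involves no cancellation, and the natural noise is relative. We observe

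$$F(\mathbf x)+\boldsymbol\xi,\qquad |\boldsymbol\xi|\le\delta F(\mathbf x)\ \text{ entrywise}.\tag{1}$$

Nonnegativity is known to help. The noise conditions above involve the overlap of the starting vector with the solution, which is about $n^{-1/2}$. For kernel matrices, Shah et al. (2025) need no such factor, but use $\tilde O(1/\epsilon)$ products. Nonnegativity also carries the power method beyond matrices, to $\ell_p$ operator norms (Boyd, 1974) and to tensors (Ng et al., 2009; Friedland et al., 2013). The lower bound for general matrices covers none of these problems. This leads to the question:

*How many noisy products does the leading eigenvector of nonnegative data require, and does momentum attain this number?*

We determine the number up to logarithmic factors for symmetric data. It is $\tilde\Theta(\epsilon^{-1/2})$ for high-dimensional tensors of each fixed order $d\ge3$, and polylogarithmic for matrices.

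For nonlinear $F$, the iterates are not polynomials in a matrix, so the usual analysis of momentum is unavailable. We pass to variables in which the objective is concave, as Steinberg (2005) did for matrix norms, and let coordinates only increase. The total effect of the noise is then linear in the distance travelled, and a slowly growing linear penalty absorbs it. The inner recursion is that of Auslander and Teboulle (2006), and its error analysis adapts d'Aspremont (2008). Scaling selected coordinates is also the basis of the unaccelerated matrix norm algorithm of Objois and Vladu (2026). Pirazzini and Spielman (2026) treat norms of explicitly given sparse matrices.

The lower bound hides a random partition that is revealed one part per query, in the manner of Nemirovski (1994) and Balkanski and Singer (2018). Spiky queries would expose such a partition. We defeat them with a term that barely changes the eigenvalue but enlarges the permitted noise on exactly those queries. This term works only for $d\ge3$.

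For matrices we use sparse queries to learn a preconditioner. The closest earlier work is that of Jambulapati et al. (2018, 2023), who recover a spectral approximation of a Laplacian from polylogarithmically many exact products in $\tilde O(n^2)$ time. Ahmadinejad et al. (2019) reduce Perron vectors to diagonally dominant systems. A polylogarithmic count for exact products is to be expected from these two lines of work. Our contribution is that the count survives adversarial noise of the largest possible order. The preconditioner is learned even from products that are wrong by a factor of two.

We apply the results to distributed PCA and to memory-efficient higher-order PCA.

## 2. Notions and Notations

Throughout, $n\ge4$ and $0<\epsilon\le1/2$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(n/\epsilon)$. Inequalities, powers and quotients of vectors are entrywise, $\odot$ is the entrywise product, and $\preceq$ is the Loewner order. We count operations on real numbers. Auxiliary symbols are local to their subsection.

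A nonzero function $\Phi$ on the positive orthant is *admissible of degree* $d>1$ if it is twice continuously differentiable and homogeneous of degree $d$, and $F=\nabla\Phi/d$ satisfies $\mathbf 0\le F(\mathbf x)\le F(\mathbf y)$ whenever $\mathbf x\le\mathbf y$. Put

$$\rho(\mathbf x)=\frac{\Phi(\mathbf x)}{\|\mathbf x\|_d^d}=\frac{\mathbf x^\top F(\mathbf x)}{\|\mathbf x\|_d^d},\qquad\lambda=\sup_{\mathbf x>\mathbf 0}\rho(\mathbf x).$$

An *$\epsilon$-solution* is a nonnegative vector with $\rho(\mathbf x)\ge(1-\epsilon)\lambda$.

A symmetric nonnegative tensor of order $d$ corresponds to a form $\Phi$ of degree $d$ with nonnegative coefficients. Then $F$ is the tensor-vector product, $\lambda$ is the spectral radius, and queries may have zero entries. For $d=2$ we have $F(\mathbf x)=\mathbf A\mathbf x$. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\mathbf A$, and $\mathbf u\ge\mathbf 0$ for a unit eigenvector belonging to $\lambda=\lambda_1=\|\mathbf A\|_2$.

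A *$\delta$-noisy product* is an answer of the form (1). The adversary knows the input and the whole past, but not the algorithm's future random choices.

Let $\mathbf L_{ij}=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$. For a nonnegative matrix $\mathbf G$, its Laplacian is $L(\mathbf G)=\sum_{i,j}G_{ij}\mathbf L_{ij}$, summed over ordered pairs. Finally, $\|\mathbf z\|_{\mathbf M}^2=\mathbf z^\top\mathbf M\mathbf z$.

## 3. Perron Vectors from Noisy Products

We state the main theorem and then prove its three parts. The lemmas are proved in the Appendix.

### 3.1. Main Results

**Theorem 1**

*(a) Let $\Phi$ be admissible of any degree $d>1$, and let $\delta\le c\epsilon/\log(n/\epsilon)$. A deterministic algorithm that stores $O(n)$ numbers finds an $\epsilon$-solution from*
$$O\big((\epsilon^{-1/2}+\log\log n)\log^2(n/\epsilon)\big)$$
*$\delta$-noisy products.*

*(b) Let $d\ge3$ be an integer, $\epsilon\le1/196$, $0<\delta\le1$ and $n\ge(\epsilon\delta)^{-Cd}$. Consider any randomized algorithm that uses at most $c\log n/(d\sqrt\epsilon)$ products. There are a symmetric nonnegative tensor of order $d$ and a $\delta$-noisy adversary for which it finds an $\epsilon$-solution with probability at most $1/100$.*

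*(c) Let $\mathbf A\ne\mathbf 0$ be a symmetric nonnegative matrix, and let $\delta\le\epsilon/1440$. Algorithm 2 uses $\operatorname{polylog}(n/\epsilon)$ $\delta$-noisy products and $\tilde O(n)$ further operations. With probability at least $1-1/n$, it returns a unit $\epsilon$-solution $\mathbf x$ that also satisfies*
$$(\lambda_1-\lambda_2)\sin\theta(\mathbf x,\mathbf u)\le\epsilon\lambda_1.$$

Table 1: Comparison with existing results for the leading eigenvector.

| | Input | Products | Noise |
|---|---|---|---|
| Hardt and Price (2014) | PSD matrix | $\tilde O(1/\mathrm{gap})$ | depends on the overlap |
| Xu and Li (2022), Aguié et al. (2026) | PSD matrix | $\tilde O(1/\sqrt{\mathrm{gap}})$ | depends on the overlap |
| Shah et al. (2025) | kernel matrix | $\tilde O(1/\epsilon)$ | one-sided, relative size $O(\epsilon)$ in $\ell_2$ |
| Theorem 1(a), (b) | nonnegative tensor, fixed $d\ge3$, large $n$ | $\tilde\Theta(1/\sqrt\epsilon)$ | $\delta=c\epsilon/\log(n/\epsilon)$ |
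| Theorem 1(c) | nonnegative matrix | $\operatorname{polylog}(n/\epsilon)$ | $\delta=c\epsilon$ |

**Remark 1** No number of products allows $\delta>3\epsilon$. The exact answers for $x_1^d+x_2^d$ are legal for both forms $(1\pm\frac\delta2)x_1^d+(1\mp\frac\delta2)x_2^d$. Both have $\lambda=1+\delta/2$, and every vector has $\rho\le1$ for one of them. So the noise level is optimal up to a constant in (c), and up to one logarithm in (a).

**Remark 2** To reach $\sin\theta\le\epsilon'$ in (c), take $\epsilon=\epsilon'\cdot\mathrm{gap}$. The gap then enters the number of products only through its logarithm. A rotation-invariant method, such as momentum or Lanczos from a Gaussian start, cannot do this. Every PSD matrix is orthogonally similar to a nonnegative diagonal matrix, so such a method gains nothing from nonnegativity.

**Remark 3** The entrywise form of (1) is needed. Suppose only that $\|\boldsymbol\xi\|_2\le\delta\|\mathbf x\|_2$. Then the answer $\mathbf x$ is legal for $\mathbf A=\mathbf I+4\epsilon\mathbf e_i\mathbf e_i^\top$ for all but at most $(4\epsilon/\delta)^2$ indices $i$. At $\delta=c\epsilon$, finding $i$ therefore takes $\Omega(n)$ products.

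**Remark 4** Theorem 1 does not subsume the results of Xu and Li (2022), which allow signed entries and target rank $k>1$. The exponent of the logarithm in (c) is large, so that part is a statement about complexity rather than a practical method.

### 3.2. Proof of Theorem 1(a)

Put $\mathbf p=\mathbf x^d$, $f(\mathbf p)=\Phi(\mathbf x)$ and $|\mathbf p|=\sum_ip_i$. Then $\rho(\mathbf x)=f(\mathbf p)/|\mathbf p|$. One product gives the gradient $g(\mathbf p)=\nabla f(\mathbf p)=F(\mathbf x)/\mathbf x^{d-1}$ up to factors $1\pm\delta$. The map $\mathbf p\mapsto\mathbf p\odot g(\mathbf p)=\mathbf x\odot F(\mathbf x)$ is order-preserving and homogeneous of degree one. Hence

$$\mathbf p\le\mathbf q\le b\mathbf p\quad\Longrightarrow\quad p_ig_i(\mathbf p)\le q_ig_i(\mathbf q)\le b\,p_ig_i(\mathbf p).\tag{2}$$

**Lemma 2** *For every $\mathbf p>\mathbf 0$, we have $\mathbf 0\preceq-\nabla^2f(\mathbf p)\preceq2\operatorname{diag}(g(\mathbf p)/\mathbf p)$ and $\lambda\le\max_ig_i(\mathbf p)$.*

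For a base point $\mathbf p$, we use the inner product $\langle\mathbf z,\mathbf z'\rangle=\sum_ip_iz_iz_i'$, its norm $\|\cdot\|$, and $|\mathbf z|_1=\sum_ip_i|z_i|$. Gradients and smoothness in $\mathbf z$ refer to this inner product.

Let $\psi$ be convex and $L$-smooth on the box $[\mathbf z,\mathbf 1]$. Starting from $\mathbf u_0=\mathbf v_0=\mathbf z$, the momentum recursion is

$$\begin{aligned}\mathbf y_t&=(1-\beta_t)\mathbf u_{t-1}+\beta_t\mathbf v_{t-1},\\ \mathbf v_t&=\operatorname{clip}_{[\mathbf z,\mathbf 1]}\big(\mathbf v_{t-1}-\tfrac t{2L}\mathbf G_t\big),\\ \mathbf u_t&=(1-\beta_t)\mathbf u_{t-1}+\beta_t\mathbf v_t,\end{aligned}\tag{3}$$

where $\beta_t=2/(t+1)$ and $\mathbf G_t$ is a noisy value of $\nabla\psi(\mathbf y_t)$. Because the run starts at the lower corner of the box, the noise does not accumulate.

**Lemma 3** *If each entry of each $\mathbf G_t$ has error at most $\nu$, then for all $\mathbf w\in[\mathbf z,\mathbf 1]$,*
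$$\psi(\mathbf u_T)\le\psi(\mathbf w)+\frac{2L\|\mathbf w-\mathbf z\|^2}{T^2}+\nu\big(|\mathbf w-\mathbf z|_1+|\mathbf u_T-\mathbf z|_1\big).$$

Algorithm 1 compares $\lambda$ with a guess $\theta$ to relative accuracy $\gamma\le1/8$. Its parameters are

$$\zeta=\frac\gamma{60},\quad S=\Big\lceil\log_2\frac{2n}\gamma\Big\rceil,\quad K=\Big\lceil\log_2\frac{n2^S}{\zeta^2}\Big\rceil,\quad\mu=\frac\gamma4,\quad\tau=\frac\gamma{4K},\quad T=\Big\lceil\frac{31}{\sqrt\gamma}\Big\rceil,\quad L=15.$$

After dividing $\Phi$ by $\theta$, put $h(\mathbf p)=|\mathbf p|-f(\mathbf p)$ and

$$\varphi_k(\mathbf z)=h\big(\mathbf p\odot(\mathbf 1+\mathbf z)\big)+\tfrac\mu2\|\mathbf z\|^2+k\tau\langle\mathbf 1,\mathbf z\rangle.$$

Only the coordinates in the set $I$ below are variables, and the norms are taken over $I$.

**Algorithm 1** Test$(\theta,\gamma)$

1. Divide all answers by $\theta$, and set $\mathbf p=\mathbf 1$.
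2. Repeat the following stage $S$ times.
   - Let $I$ be the set of $i$ whose observed value of $g_i(\mathbf p)$ is at most $3$. Set $z_i=0$ on $I$ and $z_i=1$ elsewhere.
   - For $k=1,\dots,K$, run (3) for $T$ steps on $\varphi_k$ over $[\mathbf z,\mathbf 1]$, and set $\mathbf z\leftarrow\mathbf u_T$.
   - Round each $z_i>1-\zeta$ to $1$, and set $\mathbf p\leftarrow\mathbf p\odot(\mathbf 1+\mathbf z)$.
3. If $\max_ip_i=2^S$, return $\mathbf p$. Otherwise report that $\lambda\le(1+\gamma)\theta$.

**Lemma 4** *If $\delta\le\gamma/(252K)$, each stage maps $\mathbf p$ to some $\mathbf p^+\in[\mathbf p,2\mathbf p]$ such that*

*(i) for each $i$, either $p_i^+=2p_i$ or $g_i(\mathbf p^+)\le1+\gamma$;*

*(ii) $h(\mathbf p^+)\le h(\mathbf p)+\zeta(|\mathbf p^+|-|\mathbf p|)$.*

We check that the test is correct. If $g_i(\mathbf p^+)>1+\gamma$, then $p_i^+=2p_i$ by (i), and (2) gives $g_i(\mathbf p)\ge g_i(\mathbf p^+)$. By backward induction, a coordinate with $g_i>1+\gamma$ at the end has doubled in every stage. If no coordinate has done so, Lemma 2 justifies the report.

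If some coordinate has done so, then $|\mathbf p|\ge2^S\ge2n/\gamma$. Summing (ii) gives $h(\mathbf p)\le n+\zeta|\mathbf p|\le\gamma|\mathbf p|$. In the original scale this says $\rho(\mathbf p^{1/d})\ge(1-\gamma)\theta$.

It remains to search for $\lambda$. We keep bounds $a\le\lambda\le b$ and a vector with $\rho\ge a$. By Lemma 2, one product at $\mathbf 1$ gives such bounds with $b/a\le2n$. While $r=\log(b/a)$ exceeds $\epsilon$, call Test$(\sqrt{ab},\min\{r,1\}/8)$. Either outcome replaces $r$ by at most $r/2+2\gamma\le3r/4$. When $r\le\epsilon$, the stored vector is an $\epsilon$-solution.

Every call has $\gamma\ge\epsilon/8$, so the noise condition of Lemma 4 holds. A call costs $O(SKT)=O(\gamma^{-1/2}\log^2(n/\epsilon))$ products. There are $O(\log\log n)$ calls with $r\ge1$, and the values $\gamma^{-1/2}$ of the other calls sum to $O(\epsilon^{-1/2})$. This proves (a).

### 3.3. Proof of Theorem 1(b)

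**The tensors.** Put $k=\lfloor d/2\rfloor$ and $e(y,z)=\frac12(y^k-z^k)(y^{d-k}-z^{d-k})$. The gradient of $e$ vanishes when $y=z$. For $y,z\ge0$, the Cauchy–Schwarz inequality applied to $\int_z^yt^{d/2-1}dt$ gives

$$e(y,z)\ge\frac{2k(d-k)}{d^2}\big(y^{d/2}-z^{d/2}\big)^2\ge\frac49\big(y^{d/2}-z^{d/2}\big)^2.\tag{4}$$

Let
$$m=\Big\lfloor\frac1{14\sqrt\epsilon}\Big\rfloor,\qquad s=\big\lceil n^{1-1/(2d)}\big\rceil,\qquad N=m\Big\lfloor\log_2\frac n{ms}\Big\rfloor.$$
For $C$ large, the assumption on $n$ gives $N\ge m\log_2n/(4d)\ge6$. It therefore suffices to treat algorithms that use at most $N-3$ products.

Set $s_a=s2^{\lfloor(N-a)/m\rfloor}$ for $1\le a\le N$. These sizes sum to less than $n$, and we enlarge $s_1$ so that they sum to $n$. They are nonincreasing, and $\sum_{b\ge a}s_b\le2ms_a$.

Partition $[n]$ uniformly at random into layers $V_a$ of sizes $s_a$. Write $y_a$ for the mean of $\mathbf x$ on $V_a$, and put $y_0=0$. Define

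$$P_1(\mathbf y)=\sum_{a=1}^Ns_a\big(y_a^d-e(y_{a-1},y_a)\big),\qquad P_0(\mathbf y)=P_1(\mathbf y)+s_Ne(y_{N-1},y_N),$$

$$\Phi_j(\mathbf x)=P_j(\mathbf y)+\frac\epsilon n\Big(\sum_ix_i\Big)\Big(\sum_ix_i^{d-1}\Big),\qquad j=0,1.$$

Both forms have nonnegative coefficients, because $s_{a+1}\le s_a$. We call the last term the mask. By Hölder's inequality it is at most $\epsilon\|\mathbf x\|_d^d$.

**Their eigenvalues.** The indicator of $V_N$ shows that $\lambda(\Phi_0)\ge1$. For $\Phi_1$, put $z_a=y_a^{d/2}$. Summation by parts and Cauchy–Schwarz give

$$\sum_as_az_a^2=\sum_a(z_a^2-z_{a-1}^2)\sum_{b\ge a}s_b\le4m\Big(\sum_as_a(z_a-z_{a-1})^2\Big)^{1/2}\Big(\sum_as_az_a^2\Big)^{1/2}.$$

By (4) and Jensen's inequality,
$$P_1(\mathbf y)\le\Big(1-\frac1{36m^2}\Big)\sum_as_ay_a^d\le(1-5\epsilon)\|\mathbf x\|_d^d.$$
So $\lambda(\Phi_1)\le1-4\epsilon$.

**Idealized answers.** For $i\in V_a$, the entry $F_i(\mathbf x)$ is the contribution of the mask plus $G_a(\mathbf y)=\partial_aP_j(\mathbf y)/(ds_a)$. Here $G_a$ is a form of degree $d-1$ whose coefficients are nonnegative and sum to at most one.

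At query $t\le N-2$, let $\bar y$ be the mean of $\mathbf x$ on $\bigcup_{a>t}V_a$. The idealized answer replaces every $y_a$ with $a>t$ by $\bar y$, and evaluates the mask exactly. It is the same for $\Phi_0$ and $\Phi_1$, because the last two layers receive equal means. Also $G_a=\bar y^{d-1}$ for all $a\ge t+2$, so the answer depends only on the query and on $V_1,\dots,V_{t+1}$.

Run the algorithm on idealized answers, and append one query at its output. By induction, query $t$ depends only on the algorithm's random choices and on $V_1,\dots,V_t$. Given these, each later layer is a uniformly random subset of the remaining indices.

**The answers are legal.** Put $\sigma^2=\|\mathbf x\|_2^2/n$ and $r=n/s\le n^{1/(2d)}$. All the means are at most $\sigma\sqrt r$, and $\mathbb E(y_a-\bar y)^2\le\sigma^2r/s$ for $a>t$. By Chebyshev's inequality and a union bound, with probability at least $0.99$,
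$$|y_a-\bar y|\le10N\sigma\sqrt{r/s}$$
for all queries $t$ and all $a>t$. Since $N\le r\le n^{1/6}$, each entry of each answer then has error at most

$$d(\sigma\sqrt r)^{d-2}\cdot10N\sigma\sqrt{r/s}=10dN\sigma^{d-1}r^{d/2}n^{-1/2}\le10d\,\sigma^{d-1}n^{-1/12}.$$

On the other hand, the mask and the inequality $d-1\ge2$ give

$$F_i(\mathbf x)\ge\frac\epsilon{dn}\sum_lx_l^{d-1}\ge\frac\epsilon d\,\sigma^{d-1}.$$

This is the step that fails for matrices. By the assumption on $n$, all answers have relative error at most $\min\{\delta,\epsilon\}$ for both tensors.

On this event, the appended query gives an estimate $\hat\rho$ of the Rayleigh quotient of the output. Legality for $\Phi_1$ gives $\hat\rho\le(1+\epsilon)(1-4\epsilon)<1-2\epsilon$. An $\epsilon$-solution for $\Phi_0$ would have $\hat\rho\ge(1-\epsilon)^2$, so the output is not one.

Now let the adversary for $\Phi_0$ give the idealized answer whenever it is legal, and the exact answer otherwise. The algorithm fails with probability at least $0.99$ on average over partitions, and hence for some partition. This proves (b).

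### 3.4. Proof of Theorem 1(c)

We may take $\delta=\epsilon/1440$. We use shifted inverse iteration (compare Garber et al., 2016; Ahmadinejad et al., 2019). The key ingredient is the following lemma.

**Lemma 5** *Let $\mathbf W$ be symmetric with entries in $[0,1]$. Suppose that a query $S\subseteq[n]$ returns an adversarial vector $\mathbf y(S)$ with $\mathbf W\mathbf 1_S\le\mathbf y(S)\le2\mathbf W\mathbf 1_S$. Let a nonnegative diagonal matrix $\mathbf D$ and $\eta\in(0,1/2]$ be given, with $\mathbf N=L(\mathbf W)+\mathbf D\succeq\eta\mathbf I$.*

*Using $\operatorname{polylog}(n/\eta)$ queries, one can build, with probability at least $1-\eta/n$, a symmetric operator $\mathbf B$ with*
$$\mathbf N^{-1}/\kappa\preceq\mathbf B\preceq\mathbf N^{-1},\qquad\kappa=\operatorname{polylog}(n/\eta).$$
*Building and applying $\mathbf B$ take $n\operatorname{polylog}(n/\eta)$ operations.*

We also make the noise one-sided. For a signed vector $\mathbf z$, query its positive and negative parts, divide the answers by $1-\delta$ and $1+\delta$ respectively, and subtract. The result $\bar A(\mathbf z)$ satisfies

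$$\mathbf 0\le\bar A(\mathbf z)-\mathbf A\mathbf z\le3\delta\mathbf A|\mathbf z|.\tag{5}$$

Fix $\eta=\delta^3/n$ and the corresponding $\kappa$. For a shift $s$, put $\mathbf M=s\mathbf I-\mathbf A$ and $\Delta=s-\lambda_1$. We maintain

$$\Delta\ge60\delta\lambda_1,\qquad\mathbf M^{-1}/(6\kappa)\preceq\mathbf B\preceq\mathbf M^{-1}.\tag{6}$$

In particular $\Delta\ge30\delta s$, and $\mathbf M^{-1}$ is entrywise nonnegative.

**Lemma 6** *Assume (6). Given $\mathbf b$, one can compute $\mathbf y$ with*
$$\|\mathbf M\mathbf y-\mathbf b\|_2\le\tfrac12\|\mathbf b\|_2,\qquad\mathbf M\mathbf y\ge\mathbf b-\tfrac{\|\mathbf b\|_2}{2n}\mathbf 1,$$
*using $O(\kappa\log(n/\delta))$ noisy products and applications of $\mathbf B$.*

**Algorithm 2** Noisy inverse iteration

1. Set $s=2\max_i\bar A(\mathbf 1)_i$, $\mathbf B=\frac2{3s}\mathbf I$ and $m=\lceil\log_2n\rceil$.
2. Set $\mathbf x_0=\mathbf 1/\sqrt n$. For $t=0,\dots,m-1$, obtain $\mathbf y_t$ from Lemma 6 with $\mathbf b=\mathbf x_t+\mathbf 1/n$, and set $\mathbf x_{t+1}=\mathbf y_t/\|\mathbf y_t\|_2$.
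3. Let $\mathbf y$ be the longest $\mathbf y_t$. Set $\mu=1/\|\mathbf y\|_2$ and $\mathbf x=\mu\mathbf y$. If $\mu\le240\delta s$, return $\mathbf x$.
4. Rebuild $\mathbf B$ from $\mathbf y_0$ as described below. Set $s\leftarrow s-\mu/4$ and go to Step 2.

**Initialization.** The largest row sum of $\mathbf A$ lies in $[\lambda_1,\sqrt n\lambda_1]$. Hence $2\lambda_1\le s\le4\sqrt n\lambda_1$ and $\frac s2\mathbf I\preceq\mathbf M\preceq\frac{3s}2\mathbf I$. So (6) holds.

**Estimating $\Delta$.** In Step 2 we have $\|\mathbf b\|_2\le2$. Hence $\mathbf M\mathbf y_t\ge\mathbf x_t$ and $\|\mathbf M\mathbf y_t\|_2\le3$. The first inequality gives $\mathbf y_t>\mathbf 0$ and $\mathbf u^\top\mathbf y_t\ge\mathbf u^\top\mathbf x_t/\Delta$. Thus
$$1\ge\mathbf u^\top\mathbf x_m\ge n^{-1/2}(\mu/\Delta)^m,$$
so $\mu\le2\Delta$. Altogether,

$$\Delta\le\|\mathbf M\mathbf x\|_2\le3\mu\le6\Delta.\tag{7}$$

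**Rebuilding $\mathbf B$.** Let $\mathbf p=\mathbf y_0/\|\mathbf y_0\|_\infty$ and $\mathbf P=\operatorname{diag}(\mathbf p)$. Since $s\mathbf y_0\ge\mathbf x_0$ and $\|\mathbf y_0\|_2\le3/\Delta$, every $p_i$ is at least $10\delta/\sqrt n$.

The matrix $\mathbf W=\mathbf P\mathbf A\mathbf P/s$ has entries in $[0,1]$. By (5), $\mathbf P\bar A(\mathbf P\mathbf 1_S)/s$ is a valid answer in Lemma 5. Moreover,

$$\mathbf P\mathbf M\mathbf P/s=\tfrac12L(\mathbf W)+\operatorname{diag}(\mathbf v),\qquad\mathbf v=\mathbf p\odot\mathbf M\mathbf p/s\ge\mathbf 0.$$

Compute $\hat{\mathbf v}=\mathbf p\odot(s\mathbf p-\bar A(\mathbf p))/s+3\delta\mathbf p^2$. As $\mathbf A\mathbf p\le s\mathbf p$, we have $\mathbf v\le\hat{\mathbf v}\le\mathbf v+3\delta\mathbf p^2$. Also $\mathbf P\mathbf M\mathbf P/s\succeq30\delta\mathbf P^2$. Therefore $\mathbf N=L(\mathbf W)+\operatorname{diag}(\hat{\mathbf v})$ satisfies
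$$\eta\mathbf I\preceq\mathbf P\mathbf M\mathbf P/s\preceq\mathbf N\preceq3\mathbf P\mathbf M\mathbf P/s.$$
Take $\mathbf B'$ from Lemma 5 and set $\mathbf B=\mathbf P\mathbf B'\mathbf P/s$. Then $\mathbf M^{-1}/(3\kappa)\preceq\mathbf B\preceq\mathbf M^{-1}$.

**Lowering the shift.** By (7), the new gap $\Delta'$ lies in $[\Delta/2,11\Delta/12]$, and the new matrix satisfies $\mathbf M/2\preceq\mathbf M'\preceq\mathbf M$. Since the algorithm did not stop, $\Delta'\ge\mu/4>60\delta s$. So (6) is preserved.

The gap decreases geometrically, so there are $O(\log(n/\delta))$ phases. We impose this bound as a cap. All calls to Lemma 5 succeed with probability at least $1-1/n$.

**The output.** At termination $\|\mathbf M\mathbf x\|_2\le720\delta s=\epsilon s/2$. Hence $\mathbf x^\top\mathbf A\mathbf x\ge(1-\epsilon/2)s$. This shows that $\mathbf x$ is an $\epsilon$-solution and that $s\le2\lambda_1$. Finally,
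$$(\lambda_1-\lambda_2)\sin\theta(\mathbf x,\mathbf u)\le\|\mathbf M\mathbf x\|_2\le\epsilon\lambda_1.$$
This completes the proof of Theorem 1.

## 4. Applications

Theorem 1 applies whenever products can be supplied with entrywise relative accuracy. We give two examples.

### 4.1. Distributed PCA

Each of $S$ nodes holds a symmetric nonnegative matrix $\mathbf A^{(j)}$, such as the second-moment matrix of nonnegative samples. A central node seeks the leading eigenvector of $\mathbf A=\sum_j\mathbf A^{(j)}\ne\mathbf 0$. In one round it broadcasts a vector and adds up the products that the nodes return.

**Theorem 7** *Suppose that every transmitted number suffers a relative error of at most $\epsilon/4320$. Then the guarantee of Theorem 1(c) is reached in $\operatorname{polylog}(n/\epsilon)$ rounds, with $\tilde O(nS)$ numbers transmitted.*

**Proof** Every query and every $\mathbf A^{(j)}$ is nonnegative. With $\delta=\epsilon/1440$, each entry of the sum is therefore correct up to a factor between $(1-\delta/3)^2$ and $(1+\delta/3)^2$. This is a $\delta$-noisy product. □

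The momentum protocol of Xu and Li (2022) takes $\tilde O(1/\sqrt{\mathrm{gap}})$ rounds. For the leading eigenvector of nonnegative data, Theorem 7 and Remark 2 reduce the dependence on the gap to a power of its logarithm.

### 4.2. Memory-Efficient Higher-Order PCA

Let $\mathbf Z$ have nonzero nonnegative rows $\mathbf z_1,\dots,\mathbf z_m\in\mathbb R^n$, and let $d>1$ be real. Maximizing $\Phi(\mathbf x)=\sum_j(\mathbf z_j^\top\mathbf x)^d$ over the unit $\ell_d$ sphere gives $\|\mathbf Z\|_{d\to d}^d$. The case $d=2$ is uncentered PCA.

**Theorem 8** *For every $d>1$, an $\epsilon$-solution can be found deterministically in $\tilde O(\epsilon^{-1/2})$ passes over the rows, storing $O(n)$ numbers. Each pass may incur an entrywise relative error of $c\epsilon/\log(n/\epsilon)$. These bounds do not depend on $d$ or $m$.*

**Proof** The function $\Phi$ is admissible, and one pass evaluates $F(\mathbf x)=\sum_j(\mathbf z_j^\top\mathbf x)^{d-1}\mathbf z_j$. Apply Theorem 1(a). □

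## 5. Conclusion

Under entrywise relative noise, the square-root rate of momentum is optimal up to logarithms for high-dimensional symmetric nonnegative tensors of order at least three. For symmetric nonnegative matrices, polylogarithmically many products suffice at the optimal noise level.

Our analysis is limited to the leading eigenvector of symmetric inputs. The upper and lower bounds for tensors still differ by logarithmic factors. We also do not know whether the logarithm in the noise condition of Theorem 1(a) is necessary.

## References

P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron–Frobenius theory in nearly linear time. In *SODA*, 2019.

A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

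A. Auslander and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.

M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu. An improved gap-dependency analysis of the noisy power method. In *COLT*, 2016.

E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018.

D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.*, 1974.

M. B. Cohen, R. Kyng, J. Pachocki, R. Peng, and A. Rao. Preconditioning in expectation. arXiv preprint, 2014.

G. Cormode and S. Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. *ACM Trans. Database Syst.*, 2005.

A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM J. Optim.*, 2008.

S. Friedland, S. Gaubert, and L. Han. Perron–Frobenius theorem for nonnegative multilinear forms and extensions. *Linear Algebra Appl.*, 2013.

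M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. In *NIPS*, 2014.

A. Jambulapati, K. Shiragur, and A. Sidford. Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric M-matrices. arXiv:1812.06295, 2018.

A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. In *FOCS*, 2014.

R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. In *FOCS*, 2016.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

M. Ng, L. Qi, and G. Zhou. Finding the largest eigenvalue of a nonnegative tensor. *SIAM J. Matrix Anal. Appl.*, 2009.

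É. Objois and A. Vladu. Approximating $q\to p$ norms of non-negative matrices in nearly-linear time. 2026.

M. Pirazzini and D. A. Spielman. A fast and accurate algorithm for the $p\to q$ norm of sparse non-negative matrices. arXiv:2611.09601, 2026.

R. Shah, S. Silwal, and H. Xu. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540, 2025.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

D. Steinberg. *Computation of Matrix Norms with Applications to Robust Optimization*. Master's thesis, Technion, 2005.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Z. Xu and P. Li. Faster noisy power method. In *ALT*, 2022.

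## Appendix

### Proof of Lemma 2

Let $J_{ij}=p_j\partial_j(p_ig_i)=\delta_{ij}p_ig_i+p_ip_j\partial_i\partial_jf$, where $\delta_{ij}$ is the Kronecker symbol. This matrix is symmetric. It is nonnegative because $\mathbf p\odot g$ is order-preserving, and its row sums are $p_ig_i$ by Euler's identity. Hence
$$-\operatorname{diag}(\mathbf p)\nabla^2f\operatorname{diag}(\mathbf p)=\operatorname{diag}(\mathbf p\odot g)-\mathbf J$$
lies between $\mathbf 0$ and $2\operatorname{diag}(\mathbf p\odot g)$. This is the first claim.

In particular $f$ is concave. Since $f(\mathbf p)=g(\mathbf p)^\top\mathbf p$, we get $f(\mathbf q)\le g(\mathbf p)^\top\mathbf q\le|\mathbf q|\max_ig_i(\mathbf p)$ for all $\mathbf q>\mathbf 0$. □

### Proof of Lemma 3

Put $a_t=t/(2L)$ and $A_t=\sum_{r\le t}a_r$. Then $\beta_t=a_t/A_t$ and $La_t^2\le A_t$. Let $\ell_t\le\psi$ be the linearization of $\psi$ at $\mathbf y_t$. Since $\mathbf u_t-\mathbf y_t=\beta_t(\mathbf v_t-\mathbf v_{t-1})$, smoothness gives
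$$A_t\psi(\mathbf u_t)\le A_{t-1}\psi(\mathbf u_{t-1})+a_t\ell_t(\mathbf v_t)+\tfrac12\|\mathbf v_t-\mathbf v_{t-1}\|^2.$$
Next,
$$\ell_t(\mathbf v_t)\le\psi(\mathbf w)+\langle\mathbf G_t,\mathbf v_t-\mathbf w\rangle+\nu\big(|\mathbf v_t-\mathbf z|_1+|\mathbf w-\mathbf z|_1\big).$$
Clipping is the projection onto the box, so
$$2a_t\langle\mathbf G_t,\mathbf v_t-\mathbf w\rangle\le\|\mathbf v_{t-1}-\mathbf w\|^2-\|\mathbf v_t-\mathbf w\|^2-\|\mathbf v_t-\mathbf v_{t-1}\|^2.$$
Combine these three inequalities and sum over $t$. Because $\mathbf v_t\ge\mathbf z$ and $A_T\mathbf u_T=\sum_ta_t\mathbf v_t$, we have $\sum_ta_t|\mathbf v_t-\mathbf z|_1=A_T|\mathbf u_T-\mathbf z|_1$. Dividing by $A_T\ge T^2/(4L)$ finishes the proof. □

### Proof of Lemma 4

By (2), $g_i(\mathbf p)/2\le g_i(\mathbf q)\le2g_i(\mathbf p)$ for $\mathbf q\in[\mathbf p,2\mathbf p]$. For $i\notin I$ we thus have $g_i\ge1$ on this box, so doubling these coordinates does not increase $h$. For $i\in I$ we have $g_i\le7$ on the box.

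With $\mathbf q=\mathbf p\odot(\mathbf 1+\mathbf z)$, the gradient of $\varphi_k$ has entries $1-g_i(\mathbf q)+\mu z_i+k\tau$. It is observed with error at most $\nu=7\delta\le\tau/9$. By Lemma 2, $\varphi_k$ is $\mu$-strongly convex and $15$-smooth.

Define $\Psi_k(\mathbf z)=\varphi_k(\mathbf z)-\min_{[\mathbf z,\mathbf 1]}\varphi_k$. Let the $k$-th run start at $\mathbf z$ and end at $\mathbf z'$, and write $\Psi=\Psi_{k-1}(\mathbf z)$. For every $\mathbf y\in[\mathbf z,\mathbf 1]$,
$$\varphi_k(\mathbf y)-\varphi_k(\mathbf z)\ge\tau|\mathbf y-\mathbf z|_1-\Psi.\tag{8}$$
Let $\mathbf w$ minimize $\varphi_k$ on $[\mathbf z,\mathbf 1]$. Strong convexity and (8) give
$$\tau|\mathbf w-\mathbf z|_1+\tfrac\mu2\|\mathbf w-\mathbf z\|^2\le\Psi.$$

Lemma 3 with comparison point $\mathbf z$ gives $\varphi_k(\mathbf z')-\varphi_k(\mathbf z)\le\nu|\mathbf z'-\mathbf z|_1$. Hence $\varphi_0(\mathbf z')\le\varphi_0(\mathbf z)$ and, by (8), $(\tau-\nu)|\mathbf z'-\mathbf z|_1\le\Psi$. Lemma 3 with comparison point $\mathbf w$ now yields
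$$\Psi_k(\mathbf z')\le\varphi_k(\mathbf z')-\varphi_k(\mathbf w)\le\Big(\frac{4L}{\mu T^2}+\frac\nu\tau+\frac\nu{\tau-\nu}\Big)\Psi\le\frac\Psi2.$$

Initially $\Psi_0(\mathbf 0)\le7|\mathbf p|\le7n2^S$. So after $K$ runs, $\Psi_K(\mathbf z)\le7\zeta^2$.

Suppose that $z_i\le1-\zeta$ and that the $i$-th entry of $\nabla\varphi_K(\mathbf z)$ is at most $-15\zeta$. Increasing $z_i$ by $\zeta$ would lower $\varphi_K$ by at least $7.5p_i\zeta^2$, which is impossible as $p_i\ge1$. So every unrounded coordinate satisfies
$$g_i(\mathbf q)\le1+\mu+K\tau+15\zeta=1+\tfrac34\gamma.$$
Rounding gives $\mathbf q\le\mathbf p^+\le(1+\zeta)\mathbf q$. By (2), these coordinates have $g_i(\mathbf p^+)\le(1+\zeta)(1+\frac34\gamma)\le1+\gamma$. This is (i).

Since $\varphi_0$ never increased, $h(\mathbf q)\le h(\mathbf p)$. Rounding does not decrease $f$, and it adds mass at most $\zeta(|\mathbf p^+|-|\mathbf p|)$. This is (ii). □

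### Proof of Lemma 5

Sampling edges independently by effective resistance (Spielman and Srivastava, 2011) is not available, because a query samples the same columns in every row. We first move the endpoints of edges to a few centers. This lowers the rank enough for column sampling to work.

The result dominates $L(\mathbf W)$ but is close to it only in expectation, much as in Cohen et al. (2014). Averaging inverses then gives a two-sided bound. The coarse-to-fine refinement is in the spirit of Kapralov et al. (2014).

**Conventions.** Let $\Lambda$ be a power of two in $[C\log(n/\eta),2C\log(n/\eta)]$.

- The relation $\lesssim$ hides a factor $\Lambda^{O(1)}$. For matrices it refers to the Loewner order.
- A procedure is *cheap* if it uses $\Lambda^{O(1)}$ queries and $n\Lambda^{O(1)}$ operations. A Laplacian is *sparse* if it has $n\Lambda^{O(1)}$ edges.
- "W.h.p." means with failure probability $n^{O(1)}e^{-\Omega(\Lambda)}$, conditionally on the past. Every random choice is fresh.

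We invoke $\Lambda^{O(1)}$ statements that hold w.h.p. For $C$ large, all of them hold with probability at least $1-\eta/n$. In the analysis we stop a run at its first failure and set its later outputs to zero. We only bound expectations of nonnegative or PSD quantities from above, so each conditional expectation may assume that earlier steps succeeded.

We use three published results.

- **Laplacian solver** (Kyng and Sachdeva, 2016, after adding a ground vertex). Let $\mathbf Q\succ\mathbf 0$ be a sparse Laplacian plus a nonnegative diagonal. W.h.p. one can build a symmetric operator between $\mathbf Q^{-1}/2$ and $\mathbf Q^{-1}$. Building and applying it take $n\Lambda^{O(1)}$ operations.
- **Matrix Chernoff** (Tropp, 2012). Let independent PSD matrices have expected sum $\boldsymbol\Sigma\succ\mathbf 0$, and let each be $\preceq\boldsymbol\Sigma/\Lambda$. Their sum is $\succeq\boldsymbol\Sigma/2$ except with probability $ne^{-\Lambda/8}$.
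- **Matrix Azuma** (Tropp, 2012). A sum of $m$ symmetric martingale differences of norm at most one has largest eigenvalue below $u$, except with probability $ne^{-u^2/(8m)}$.

For a threshold $w>0$, put $G_{ij}=\min\{W_{ij}/w,1\}$ and $c_i(S)=\sum_{j\in S}G_{ij}$. Call $(i,j)$ *heavy* if $W_{ij}\ge w$. The first two lemmas are noise-tolerant forms of bit testing (Cormode and Muthukrishnan, 2005) and precision sampling (Andoni et al., 2011).

**Lemma 5.1** *Given $S$, $w$ and $1\le K\le\Lambda^{O(1)}$, a cheap procedure returns lists $N_i\subseteq S$. Every $j\in N_i$ has $W_{ij}\ge w/4$. W.h.p., for each $i$ with $c_i(S)\le K$, the list $N_i$ contains all $j\in S$ with $(i,j)$ heavy.*

**Proof** Label the indices with $\ell=\lceil\log_2n\rceil\ge2$ bits. In one trial, sample $T\subseteq S$ at rate $r=1/(16K\ell)$. Query $T$ and, for each bit, the two parts into which that bit splits $T$.

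Row $i$ accepts $j\in T$ if $y_i(T)\ge w$ and, for every bit, the part not containing $j$ has answer at most $w/(4\ell)$. When $y_i(T)\ge w$, the two parts cannot both have such a small answer, so $j$ is read off bit by bit.

If $j$ is accepted, row $i$ has weight at least $w/2$ on $T$ and at most $w/4$ on $T\setminus\{j\}$. Hence $W_{ij}\ge w/4$.

A heavy pair is accepted, whatever the noise, if $j\in T$ and $c_i(T\setminus\{j\})\le1/(8\ell)$. When $c_i(S)\le K$, this has probability at least $r/2$ by Markov's inequality. Run $\lceil2\Lambda/r\rceil$ trials. □

**Lemma 5.2** *Given $S$ and $w$, a cheap procedure returns for each $i$ a number $\hat c_i$, which is zero or a power of two in $[1,8\Lambda^2n]$. If $\hat c_i>0$, it also returns a pointer $\pi(i)\in S$. Moreover:*

*(i) w.h.p., $\hat c_i\ge c_i(S)$ whenever $c_i(S)\ge1$;*

*(ii) $\mathbb E[\hat c_i\mathbb 1\{\pi(i)=j\}]\lesssim G_{ij}$, and hence $\mathbb E\hat c_i\lesssim c_i(S)$;*

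*(iii) for each $b\ge1$, the set $\{\pi(i):\hat c_i=b\}$ has expected size $\lesssim|S|/b$.*

**Proof** Give the indices $j\in S$ independent heights $h_j$. These are powers of two in $[1,n]$, with $\Pr(h_j\ge t)=1/t$ for each such power $t$.

For all powers of two $1\le t\le n$ and $1\le u<4n$, apply Lemma 5.1 to $S_t=\{j:h_j\ge t\}$, with threshold $w/u$ and $K=16\Lambda^2$. Give each listed index the score $t/u$. Let $\pi(i)$ have the highest score in row $i$, and let $\hat c_i$ be $8\Lambda^2$ times that score. Set $\hat c_i=0$ if this is below one or nothing was listed.

A listed index has $h_j\ge t$ and $G_{ij}\ge1/(4u)$. So, whatever the noise,
$$\hat c_i\le32\Lambda^2h_{\pi(i)}G_{i\pi(i)}.$$
Since $\mathbb Eh_j\le\Lambda$ and $\Pr(h_j\ge t)\le1/t$ for all $t>0$, this proves (ii) and (iii).

For (i), let $c=c_i(S)\ge1$ and $n_u=|\{j\in S:G_{ij}\ge1/u\}|$. Then $c\le\frac12+\sum_u2n_u/u$, so some $u$ has $n_u/u\ge c/(4\Lambda)$. Let $t$ be the largest power of two not exceeding $\max\{1,n_u/\Lambda\}$. Then $t/u\ge c/(8\Lambda^2)$, and w.h.p. $S_t$ contains one of these $n_u$ indices.

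The sum $\sum_{j\in S_t}\min\{uW_{ij}/w,1\}$ has mean at most $uc/t\le8\Lambda^2$. By the Chernoff bound it is at most $16\Lambda^2$ w.h.p. So Lemma 5.1 lists an index with score $t/u$. □

When (i) holds, $\hat c_i$ is at least the number of heavy pairs $(i,j)$ with $j\in S$. Also $c_i(S)\le\hat c_i+1$, and $c_i(S)\le\hat c_i$ whenever $\hat c_i>0$.

**Lemma 5.3** *Let $\mathbf Q$ be a sparse Laplacian plus a nonnegative diagonal, with $\eta\mathbf I\preceq\mathbf Q\preceq(n\Lambda/\eta)^{O(1)}\mathbf I$. Put $R(a,b)=\operatorname{tr}(\mathbf Q^{-1}\mathbf L_{ab})$. A cheap procedure returns $\Lambda^{O(1)}$ triples $(r,U,V)$, with $r>0$ and $U,V\subseteq[n]$, such that w.h.p., for all $a,b$,*
$$R(a,b)\le\sum_{(r,U,V)}r\,\mathbb 1\{a\in U,\ b\in V\}\lesssim R(a,b).$$

**Proof** We start from the embedding of Spielman and Srivastava (2011). Write $\mathbf Q=\mathbf C^\top\mathbf C$ with $\mathbf C$ sparse, and let $\tilde{\mathbf Q}$ be the approximate inverse from the solver. Then $\|\mathbf C\tilde{\mathbf Q}(\mathbf e_a-\mathbf e_b)\|_2^2$ lies in $[R(a,b)/4,R(a,b)]$. A rescaled Johnson–Lindenstrauss projection gives w.h.p. points $\mathbf z_a\in\mathbb R^k$, with $k=O(\Lambda)$, such that
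$$R(a,b)\le\|\mathbf z_a-\mathbf z_b\|_2^2\le12R(a,b).$$

For each coordinate $l$, each power of two $t$, and each residue $v$ modulo $8$, take $r=16kt^2$ and
$$U=\{a:\lfloor z_{al}/t\rfloor\equiv v\},\qquad V=\{b:\lfloor z_{bl}/t\rfloor-v\equiv2,3,4,5\text{ or }6\}.$$
If $a\in U$ and $b\in V$, then $|z_{al}-z_{bl}|>t$, so $r\le192kR(a,b)$.

Conversely, let $a\ne b$. Choose $l$ to maximize $|z_{al}-z_{bl}|$, and $t$ with $2t\le|z_{al}-z_{bl}|<4t$. The two floors differ by $2$, $3$ or $4$. So one triple contains $(a,b)$, and it has $r\ge R(a,b)$. The bounds on $\mathbf Q$ show that only $O(\Lambda)$ values of $t$ are needed. □

**Lemma 5.4** *Let $\mathbf H$ be a sparse Laplacian plus a multiple of $\mathbf I$, with $\mathbf H\succeq L(\mathbf W)$ and $\eta\mathbf I\preceq\mathbf H\preceq(n\Lambda)^{O(1)}\mathbf I$. A cheap procedure returns a sparse Laplacian $\mathbf Y$ with $\mathbb E\mathbf Y\lesssim L(\mathbf W)$ and, w.h.p.,*
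$$L(\mathbf W)\preceq\mathbf Y+\mathbf H/2+\eta\mathbf I.$$
*Also $\|\mathbf Y\|_2\le(n\Lambda)^{O(1)}$. The bounds on the size and norm of $\mathbf Y$ do not depend on $\mathbf H$.*

**Proof** Let $w$ range over the powers of two in $(\eta/(4n),1]$, and let $\mathbf E_w$ be the indicator matrix of the heavy pairs. Entrywise, $\mathbf W\le2\sum_ww\mathbf E_w+\frac\eta{2n}\mathbf 1\mathbf 1^\top$. Hence
$$L(\mathbf W)\preceq2\sum_wwL(\mathbf E_w)+\eta\mathbf I.\tag{9}$$

Fix $w$ and put $\alpha=1/(36\Lambda^4)$. We run $\Lambda$ rounds. A round starts with a set $I$ of unfinished rows, initially $[n]$, and has five steps.

*Step 1: centers for the columns.* Apply Lemma 5.2 to $I$. This gives each column $j$ an estimate and, if the estimate is positive, a pointer $\pi(j)\in I$. For $b\ge1$, let $J_b$ be the set of columns with estimate $b$, and let $C_b=\pi(J_b)$. By the symmetry of $\mathbf W$,
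$$\sum_{i\in I}G_{ij}\le b\quad(j\in J_b),\qquad\mathbb E|C_b|\lesssim|I|/b.\tag{10}$$

*Step 2: centers for the rows.* For each $b$, apply Lemma 5.2 to $J_b$, obtaining estimates $d_i$ and pointers $\sigma(i)$. Let $I_b=\{i\in I:d_i>0\}$, and put $\phi(i)=\pi(\sigma(i))\in C_b$ for $i\in I_b$. Every heavy pair with its row in $I$ lies in some $I_b\times J_b$. Define
$$\mathbf Z=\sum_{i\in I_b}d_i\mathbf L_{i\phi(i)}+b\sum_{j\in J_b}\mathbf L_{j\pi(j)}.$$

By Lemma 5.2(ii), the second term has expectation $\lesssim L(\mathbf G)$. For the first term, use $\mathbf L_{i\phi(i)}\preceq2\mathbf L_{i\sigma(i)}+2\mathbf L_{\sigma(i)\phi(i)}$. Given Step 1, its expectation is
$$\lesssim\sum_{i\in I,\,j\in J_b}G_{ij}\big(\mathbf L_{ij}+\mathbf L_{j\pi(j)}\big).$$
By (10), this is at most $L(\mathbf G)$ plus the second term. So $\mathbb E\mathbf Z\lesssim L(\mathbf G)$.

For weights $\mathbf 0\le\mathbf G'\le\mathbf G$ supported on $I_b\times J_b$, put $L'(\mathbf G')=\sum G'_{ij}\mathbf L_{\phi(i)\pi(j)}$. The row and column sums of $\mathbf G'$ are at most $d_i$ and $b$. So $(x+y+z)^2\le3(x^2+y^2+z^2)$ gives
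$$L(\mathbf G')\preceq3L'(\mathbf G')+3\mathbf Z,\qquad L'(\mathbf G')\preceq3L(\mathbf G')+3\mathbf Z.\tag{11}$$

Let $\mathbf G^b$ be the restriction of $\mathbf G$ to $I_b\times J_b$, and put $\mathbf Q=3(\mathbf H/w+\mathbf Z)$. Then $L'(\mathbf G^b)\preceq\mathbf Q$, and $L'(\mathbf G^b)$ has rank at most $|C_b|$. With $R$ as in Lemma 5.3,
$$\sum_{i,j}G^b_{ij}R(\phi(i),\pi(j))=\operatorname{tr}\big(\mathbf Q^{-1}L'(\mathbf G^b)\big)\le|C_b|.\tag{12}$$

*Step 3: sampling rates.* Apply Lemma 5.3 to $\mathbf Q$. For each triple, apply Lemma 5.2 to $\phi^{-1}(U)\subseteq I_b$, and call the estimates $\hat c_j^U$. For $j\in J_b$, set
$$\tau_j=\sum_{(r,U,V):\,\pi(j)\in V}r\,\hat c_j^U.$$
W.h.p., $\tau_j$ is at least the sum of $R(\phi(i),\pi(j))$ over the heavy pairs $(i,j)$ with $i\in I_b$. By Lemma 5.2(ii), Lemma 5.3 and (12), the conditional expectation of $\sum_j\tau_j$ is $\lesssim|C_b|$.

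Let $q_j$ be the smallest power of two that is at least $\min\{1,\Lambda\tau_j/\alpha+1/n\}$. Put $J_{b,q}=\{j\in J_b:q_j=q\}$.

*Step 4: postponing overloaded rows.* Apply Lemma 5.2 to each $J_{b,q}$, and call the estimates $\hat c_i^{b,q}$. By (10),
$$\mathbb E\sum_{b,q}\sum_{i\in I}q\,\hat c_i^{b,q}\lesssim\mathbb E\sum_b\sum_{j\in J_b}q_j\sum_{i\in I}G_{ij}\lesssim|I|+\sum_bb\,\mathbb E|C_b|\lesssim|I|.$$
Postpone row $i$ to the next round if $q\hat c_i^{b,q}>K$ for some $b,q$. For a suitable $K=\Lambda^{O(1)}$ with $K\ge\Lambda$, Markov's inequality shows that at most $|I|/2$ rows are postponed in expectation. So w.h.p. no row remains after $\Lambda$ rounds. Let $I_b'$ be the set of rows of $I_b$ that are not postponed.

*Step 5: sampling columns.* For each $b,q$, sample $S\subseteq J_{b,q}$ at rate $q$. For $i\in I_b'$, the mean of $c_i(S)$ is at most $K+1$, so $c_i(S)\le4K$ w.h.p. Apply Lemma 5.1 to $S$ with bound $4K$, and put
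$$\hat{\mathbf X}=\frac1q\sum_{i\in I_b'}\sum_{j\in N_i}\mathbf L_{\phi(i)\pi(j)},\qquad\mathbf X_j=\sum_{i\in I_b':\,(i,j)\text{ heavy}}\mathbf L_{\phi(i)\pi(j)}.$$
Listed pairs have $j\in S$ and $G_{ij}\ge1/4$. So the conditional expectation of $\hat{\mathbf X}$ is at most $4L'(\mathbf G^b)$, and (11) gives $\mathbb E\hat{\mathbf X}\lesssim L(\mathbf G)$.

W.h.p., $\hat{\mathbf X}\succeq q^{-1}\sum_{j\in S}\mathbf X_j$. The matrices $\mathbf X_j$ were fixed before $S$ was drawn, and $\mathbf X_j\preceq\tau_j\mathbf Q$ by Step 3. If $q<1$, then $\mathbf X_j/q\preceq\alpha\mathbf Q/\Lambda$. Apply matrix Chernoff to the terms $\mathbb 1\{j\in S\}\mathbf X_j/q$ together with $\Lambda$ deterministic copies of $\alpha\mathbf Q/\Lambda$. W.h.p.,
$$\sum_{j\in J_{b,q}}\mathbf X_j\preceq2\hat{\mathbf X}+\alpha\mathbf Q.$$
For $q=1$ this is immediate.

*Summation.* By (11), the Laplacian of the heavy pairs in $I_b'\times J_b$ is at most
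$$3\mathbf Z+\sum_q\big(6\hat{\mathbf X}+9\alpha\mathbf Z+9\alpha\mathbf H/w\big).$$
Multiply by $2w$, and sum over $w$, the rounds and $b$. Let $\mathbf Y$ be the sum of all terms not involving $\mathbf H$. Each of the four indices takes at most $\Lambda$ values, so the coefficient of $\mathbf H$ is at most $18\alpha\Lambda^4=1/2$. With (9), this proves the claimed domination.

Since $wL(\mathbf G)\preceq L(\mathbf W)$, we have $\mathbb E\mathbf Y\lesssim L(\mathbf W)$. Finally, all lists have length $\Lambda^{O(1)}$, all estimates are at most $8\Lambda^2n$, and $q\ge1/n$. This bounds the size and norm of $\mathbf Y$. □

**Completion of the proof of Lemma 5.** Start from $\mathbf H=2n\mathbf I\succeq L(\mathbf W)$. Using Lemma 5.4, apply the update $\mathbf H\leftarrow\mathbf Y+\mathbf H/2+\eta\mathbf I$ a total of $\lceil\log_2(2n/\eta)\rceil$ times. Let $\mathcal G$ be the event that this run succeeds. On $\mathcal G$ we have $\mathbf H\succeq L(\mathbf W)$, and $\mathbb E[\mathbf H\mathbb 1_{\mathcal G}]\lesssim L(\mathbf W)+\eta\mathbf I$.

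Put $\mathbf V=\mathbf N^{-1/2}(\mathbf H+\mathbf D)\mathbf N^{-1/2}$. Then $\mathbf V\succeq\mathbf I$ on $\mathcal G$, and $\mathbb E[\mathbf V\mathbb 1_{\mathcal G}]\preceq\kappa_0\mathbf I$ for some $\kappa_0=\Lambda^{O(1)}$. Since $\mathbf V^{-1}\succeq2\kappa_0^{-1}\mathbf I-\kappa_0^{-2}\mathbf V$ and $\Pr(\mathcal G)\ge3/4$,
$$\mathbf 0\preceq\mathbf V^{-1}\mathbb 1_{\mathcal G}\preceq\mathbf I,\qquad\mathbb E[\mathbf V^{-1}\mathbb 1_{\mathcal G}]\succeq\mathbf I/(2\kappa_0).$$

These bounds hold conditionally on any past. Perform $m=\lceil128\kappa_0^2\Lambda\rceil$ runs, obtaining $\mathbf H_1,\dots,\mathbf H_m$. By matrix Azuma, w.h.p.,
$$\frac{\mathbf N^{-1}}{4\kappa_0}\preceq\frac1m\sum_t(\mathbf H_t+\mathbf D)^{-1}\preceq\mathbf N^{-1}.$$
Replace each inverse by the operator from the Laplacian solver. The average is the required $\mathbf B$, with $\kappa=8\kappa_0$. □

### Proof of Lemma 6

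Put $\underline M(\mathbf z)=s\mathbf z-\bar A(\mathbf z)$ and $\nu=3\delta\lambda_1/\Delta\le1/20$. By (5), the error $\mathbf M\mathbf z-\underline M(\mathbf z)$ is entrywise nonnegative and has Euclidean norm at most $\nu\Delta\|\mathbf z\|_2$. Its $\mathbf M^{-1}$-norm is therefore at most $\nu\|\mathbf z\|_{\mathbf M}$.

*A rough solve.* Given $\mathbf r$, put $\varrho=\|\mathbf r\|_{\mathbf M^{-1}}$. Iterate $\mathbf z_{t+1}=\mathbf z_t+\mathbf B(\mathbf r-\underline M(\mathbf z_t))$ from $\mathbf z_0=\mathbf 0$. Let $\mathbf a_t=\mathbf M^{1/2}(\mathbf z_t-\mathbf M^{-1}\mathbf r)$ and $\mathbf C=\mathbf M^{1/2}\mathbf B\mathbf M^{1/2}$. Then
$$\mathbf a_{t+1}=\mathbf a_t-\mathbf C(\mathbf a_t-\boldsymbol\zeta_t),\qquad\|\boldsymbol\zeta_t\|_2^2\le2\nu^2\big(\|\mathbf a_t\|_2^2+\varrho^2\big).$$
Expanding the square and using $\mathbf C\preceq\mathbf I$ gives
$$\|\mathbf a_{t+1}\|_{\mathbf C^{-1}}^2\le\|\mathbf a_t\|_{\mathbf C^{-1}}^2-\|\mathbf a_t\|_2^2+\|\boldsymbol\zeta_t\|_2^2.$$
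Sum over $0\le t<T=\lceil1200\kappa\rceil$, and use $\|\mathbf a_0\|_{\mathbf C^{-1}}^2\le6\kappa\varrho^2$. The mean of $\|\mathbf a_t\|_2^2$ is then at most $\varrho^2/99$. So the average $\bar{\mathbf z}$ of these iterates satisfies $\|\bar{\mathbf z}-\mathbf M^{-1}\mathbf r\|_{\mathbf M}\le\varrho/8$.

*Refinement.* Set $\mathbf r_0=\mathbf b$. Let $\bar{\mathbf z}_k$ be the rough solution for $\mathbf r_k$, and put $\mathbf r_{k+1}=\mathbf r_k-\underline M(\bar{\mathbf z}_k)$. Then
$$\|\mathbf r_{k+1}\|_{\mathbf M^{-1}}\le\big(\tfrac18+\tfrac98\nu\big)\|\mathbf r_k\|_{\mathbf M^{-1}}\le\tfrac14\|\mathbf r_k\|_{\mathbf M^{-1}}.$$
The condition number of $\mathbf M$ is at most $2s/\Delta\le1/\delta$. So $\|\mathbf r_\ell\|_2\le\|\mathbf b\|_2/(2n)$ after $\ell=O(\log(n/\delta))$ steps.

Let $\mathbf y=\sum_{k<\ell}\bar{\mathbf z}_k$. Then $\mathbf M\mathbf y=\mathbf b+\boldsymbol\xi-\mathbf r_\ell$, where $\boldsymbol\xi=\sum_k(\mathbf M\bar{\mathbf z}_k-\underline M(\bar{\mathbf z}_k))\ge\mathbf 0$. Moreover,
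$$\|\boldsymbol\xi\|_2\le\nu\sqrt\Delta\sum_k\|\bar{\mathbf z}_k\|_{\mathbf M}\le\tfrac32\nu\|\mathbf b\|_2.$$
Both claims follow. □
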